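# BETWEEN WEAK AND STRONG SOLUTIONS OF GENERALIZED VECTOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kum and Kim proved that generalized vector quasi-variational inequalities with an upper semicontinuous, compact-valued operator have weak solutions. We bound the number of operators that such a solution needs. Under their hypotheses, suppose that the operators satisfying their diagonal condition form, at each point, a set with no reduced cohomology below degree $n$. Suppose also that the constraint sets (or, in the scalar case, the values of the operator) have dimension at most $d$. Then $\lfloor d/(n+1)\rfloor+1$ operators suffice, and this number is optimal. The ambient spaces may be infinite-dimensional. If those sets are acyclic, a strong solution exists with no restriction on dimension. When the auxiliary map $g$ is the identity and cohomology is taken mod $p$, the arithmetic mean of $r$ operators suffices whenever $r$ is a power of $p$ and $rn\ge d$. For every $r$ that is not a prime power, the last statement fails for suitable $n$ and $d$.

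*2020 Mathematics Subject Classification:* 47J20, 49J40, 55M20.

*Key words and phrases:* generalized vector quasi-variational inequality, strong solution, acyclic set.

## 1. Introduction and preliminaries

Throughout, $E$ and $F$ are real Hausdorff topological vector spaces. The space $L(E,F)$ of continuous linear operators carries the topology of compact convergence. We write $2^Y$ for the power set of $Y$. For a subset $Y$ of a vector space, $\dim Y$ is the dimension of its affine hull, possibly $\infty$.

The data of our problem are a constraint multifunction $A$ on a convex set $X\subset E$, a multifunction $T$ with values in $L(E,F)$, convex cones $C(x)\subset F$, and a map $g$:

**(GVQVI)** Find $\hat x\in \operatorname{cl}A(\hat x)$ such that for each $y\in A(\hat x)$ some $t\in T(\hat x)$ satisfies
$$\langle t,y-g(\hat x)\rangle\notin-\operatorname{int}C(\hat x).\tag{1.1}$$

Such a point is a *weak solution*. It is a *strong solution* if one $t$ serves for all $y$. We call it a *solution of order $r$* if $t$ can always be chosen among $r$ fixed elements of $T(\hat x)$. Thus order one means strong.

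Answering a question of Kim and Tan [19], Kum and Kim [20, Theorems 1 and 2] obtained weak solutions for upper semicontinuous, compact-valued $T$. Their strong solutions require either $F=\mathbb R$ and convex values, or a lower semicontinuous, convex-valued $T$ with a condition of monotone type. This leaves the question of which order can be guaranteed in the setting of their Theorem 1.

Our purpose is to answer this question in terms of dimension and connectivity. Theorem 1 below contains Theorems 1, 2 and 4 of [20] and gives an optimal bound on the order. The bound involves only the dimensions of the individual sets $A(x)$ or $T(x)$, together with $\dim F$ in the latter case. The affine hulls of these sets may vary with $x$, and $X$ may be infinite-dimensional. Theorem 2 treats $g(x)=x$, where the $r$ operators can be merged into one, under further conditions with equal weights.

Some comments on earlier work are in order. Strong solutions have been obtained under generalized monotonicity by Khanh and Luu [17] and by Ceng and Huang [9], and through scalarization by Kien, Wong and Yao [18]. The use of acyclic values goes back to Eilenberg and Montgomery [13], and Chan and Pang [10] brought contractible values into scalar quasi-variational inequalities. Bourgin [4] worked with cohomology in a restricted range of degrees. These results concern solutions of order one or weak solutions. Carathéodory numbers of a single compact set are studied by Bárány and Karasev [1]. The model for the equal weights in Theorem 2 is the barycenter theorem of Dobbins [12] (see also [2]), and the equivariant tools are due to Özaydin [22] and Volovikov [24]. We know of no earlier result giving the bound of Theorem 1 for intermediate orders.

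We shall use two sets of assumptions.

**(A)** $X\subset E$ is convex, $D\subset X$ is nonempty and compact, and $A:X\to2^D$ has nonempty convex values. With $S:=\{x\in X:x\in\operatorname{cl}A(x)\}$, one of the following holds:

- **(A1)** $X=D$, each $A^{-1}(y)$ is open in $X$, and $S$ is closed.
- **(A2)** $E$ is locally convex, $A$ is lower semicontinuous, and $\operatorname{cl}A$ is upper semicontinuous.
- **(A3)** $E$ is locally convex, $D$ is metrizable, $A$ is lower semicontinuous, and $S$ is closed.

These are familiar types of constraints; compare [11, 20, 23]. In each case $A$ is lower semicontinuous and $S$ is compact. Also $S\neq\emptyset$, by the fixed point theorems of Browder [7], Himmelberg [15] and Wu [25], respectively.

**(B)** $T:S\to2^{L(E,F)}$ is upper semicontinuous with nonempty compact values. For $x\in S$, $C(x)\ne F$ is a convex cone with nonempty interior, and $W(x):=F\setminus(-\operatorname{int}C(x))$ has closed graph in $S\times F$. The map $g:S\to E$ is continuous, and
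$$Z(x):=\{t\in T(x):\langle t,x-g(x)\rangle\in W(x)\}\ne\emptyset\qquad(x\in S).$$

The nonemptiness of $Z(x)$ is the diagonal condition (2.1) of [20].

Compact spaces are Hausdorff, and $H^*$ is Čech cohomology with coefficients in a fixed field $\Bbbk$. For compact pairs we use continuity, strong excision, the Künneth formula and the Vietoris–Begle theorem [5]. The last of these says that a continuous surjection with acyclic fibres induces isomorphisms in cohomology.

For $n\in\overline{\mathbb N}:=\{0,1,\dots,\infty\}$, a compact space is *acyclic below $n$* if it is nonempty and its reduced cohomology $\tilde H^j$ vanishes for $j<n$. For $n=0,1,\infty$ this means nonempty, connected and acyclic, respectively. A subscript such as $Y_z$ denotes a fibre.

A continuous map $K\to S'$ of compact spaces is called *faithful* if it has the following property. For every compact pair $(\Sigma,\Sigma_0)$ and every continuous map $\Sigma\to S'$, the homomorphism
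$$H^*(\Sigma,\Sigma_0)\to H^*(\Sigma\times_{S'}K,\ \Sigma_0\times_{S'}K)$$
is injective. Surjections with acyclic fibres are faithful, and so are compositions of faithful maps.

The first lemma is a pointwise form of the standard orthogonality of truncations of complexes of sheaves. We refer to [16, Chapters I and II] for the formalism.

**LEMMA 1.** *Let $b:(Y,Y_0)\to(Y',Y_0')$ be a continuous map of compact pairs over a compact space $\Sigma$, and let $m:\Sigma\to\overline{\mathbb N}$ be lower semicontinuous. Suppose that for every $z\in\Sigma$,*
$$H^j(Y_z,Y_{0,z})=0\ \text{ for } j\le m(z),\qquad H^j(Y'_z,Y'_{0,z})=0\ \text{ for } j>m(z).$$
*Then $b^*=0$ in all degrees.*

**PROOF.** Let $\mathcal F$ and $\mathcal F'$ be the derived direct images on $\Sigma$ of $\Bbbk_{Y\setminus Y_0}$ and $\Bbbk_{Y'\setminus Y'_0}$, the constant sheaves extended by zero. Their hypercohomology groups are the cohomology groups of the two pairs, and $b^*$ is induced by a morphism $\mathcal F'\to\mathcal F$. By proper base change, the stalks of their cohomology sheaves are the groups in the hypothesis.

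The set $O_j=\{z:m(z)\ge j\}$ is open, and $\mathcal H^j(\mathcal F')$ has zero stalks outside it. This sheaf is therefore the extension by zero of its restriction to $O_j$. By adjunction,
$$\operatorname{Hom}(\mathcal H^j(\mathcal F')[-j],\mathcal F)=\operatorname{Hom}(\mathcal H^j(\mathcal F')|_{O_j}[-j],\mathcal F|_{O_j})=0,$$
since $\mathcal F|_{O_j}$ has cohomology only in degrees greater than $j$. Induction along the triangles $\tau_{\le j-1}\mathcal F'\to\tau_{\le j}\mathcal F'\to\mathcal H^j(\mathcal F')[-j]$ gives $\operatorname{Hom}(\tau_{\le j}\mathcal F',\mathcal F)=0$ for all $j$. Every class in $H^j(\Sigma,\mathcal F')$ comes from $H^j(\Sigma,\tau_{\le j}\mathcal F')$, so its image is zero. $\square$

The next lemma is the main step. It combines the high connectivity of a join with the low dimension of its image.

**LEMMA 2.** *Let $S'$ and $N$ be compact, and let $Q\ni0$ be a compact convex subset of a Banach space. Let $M\subset S'\times N$ and $K\subset S'\times Q$ be closed, and let $\kappa:M\to Q$ be continuous. Suppose that each $M_z$ is acyclic below $n(z)$, where $n:S'\to\overline{\mathbb N}$ is lower semicontinuous. Then $K\to S'$ is faithful in each of the following cases.*

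(a) *Each $K_z$ contains all convex combinations of $r$ points of $\kappa(M_z)$, and $\tilde H^j(K_z)=0$ for $j\ge r(n(z)+1)-1$.*

(b) *$\Bbbk=\mathbb F_p$, $r$ is a power of $p$, each $K_z$ contains all arithmetic means of $r$ points of $\kappa(M_z)$, and $\tilde H^j(K_z)=0$ for $j\ge rn(z)$.*

*Repetitions among the $r$ points are allowed.*

**PROOF.** The hypotheses survive pullback, so we may take $\Sigma=S'$. Let $u\in H^*(\Sigma,\Sigma_0)$ vanish when pulled back to $K$. Put
$$(Y',Y_0')=(\Sigma\times Q,\ K\cup(\Sigma_0\times Q)).$$
By excision and the exact sequence of a triple, $u\times1\in H^*(\Sigma\times Q,\Sigma_0\times Q)$ lifts to a class $\tilde u\in H^*(Y',Y_0')$. Over $z\notin\Sigma_0$, the fibre of this pair has cohomology $H^j(Q,K_z)=\tilde H^{j-1}(K_z)$.

Let $cN=([0,1]\times N)/(\{0\}\times N)$ be the cone over $N$. Let $Y\subset\Sigma\times(cN)^r$ be the compact set of points
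$$\xi=(z,[s_1,w_1],\dots,[s_r,w_r]),\qquad w_i\in M_z.$$
Let $Y_0$ be the subset where $z\in\Sigma_0$ or $\max_is_i=1$. Over $z\notin\Sigma_0$, the fibre of $(Y,Y_0)$ is the product pair $(cM_z,M_z)^r$. Since $H^j(cM_z,M_z)=0$ for $j\le n(z)$, the Künneth formula shows that this fibre has no cohomology in degrees up to
$$m(z):=r(n(z)+1)-1.$$
Over $\Sigma_0$, the fibres of both pairs have zero cohomology. Let $\sigma:(\Sigma,\Sigma_0)\to(Y,Y_0)$ be the section on which all $s_i=0$.

(a) Define
$$b(\xi)=\Big(z,\ \frac{\max_is_i}{\sum_is_i}\sum_is_i\kappa(z,w_i)\Big),$$
where the second coordinate is $0$ if all $s_i=0$. This is a continuous map $(Y,Y_0)\to(Y',Y'_0)$. Lemma 1 gives $b^*\tilde u=0$. As $b\sigma(z)=(z,0)$, we get $u=\sigma^*b^*\tilde u=0$.

(b) The case $r=1$ is covered by (a), so let $r=p^a>1$. Let $\Gamma=(\mathbb Z/p)^a$ permute the $r$ indices by its regular action. It acts on $Y$ and on
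$$V=\Big\{v\in\mathbb R^r:\sum_iv_i=0\Big\},$$
and we let it act trivially on $Y'$. Give $V$ the norm $\|v\|=\max_i v_i-\min_i v_i$, and put $V_1=\{\|v\|\le1\}$ and $V_0=\{\frac12\le\|v\|\le1\}$.

The mod $p$ Euler class of $V$ in $H^{r-1}(B\Gamma)$ is nonzero [22, 24]. Indeed, $V$ has no trivial summand, so this class is a product of nonzero linear forms in the polynomial part of $H^*(B\Gamma)$. Let $\Omega$ be a product of $a$ odd-dimensional spheres with the standard free $\Gamma$-action. If the spheres have large dimension, the Euler class $\chi\in H^{r-1}(\Omega/\Gamma)$ of $\Omega\times_\Gamma V$ is still nonzero. Let
$$\theta\in H^{r-1}(\Omega\times_\Gamma V_1,\ \Omega\times_\Gamma V_0)$$
be the Thom class.

With $\bar s=\frac1r\sum_is_i$, define an equivariant map $b:Y\to Y'\times V_1$ by
$$b(\xi)=\Big(z,\ \frac1r\sum_i\min\{2s_i,1\}\,\kappa(z,w_i),\ (s_i-\bar s)_{i=1}^r\Big).$$
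Suppose that $\max_is_i=1$. Then either the last coordinate lies in $V_0$, or all $s_i>\frac12$ and the middle coordinate lies in $K_z$. Hence $b$ induces a map of pairs
$$b_\Gamma:(\Omega\times_\Gamma Y,\ \Omega\times_\Gamma Y_0)\to(Y',Y'_0)\times(\Omega\times_\Gamma V_1,\ \Omega\times_\Gamma V_0)$$
over $\Sigma\times\Omega/\Gamma$.

The fibres on the left are those of $(Y,Y_0)$. For $z\notin\Sigma_0$, the fibres on the right have $j$-th cohomology $\tilde H^{j-r}(K_z)$, which vanishes for $j>m(z)$. Lemma 1 gives $b_\Gamma^*(\tilde u\times\theta)=0$. Pulling back along the section induced by $\sigma$ yields $u\times\chi=0$. By the Künneth formula, $u=0$. $\square$

We also need a continuation principle of the type of [6, 14]. We include the proof.

**LEMMA 3.** *Let $E$ be locally convex, $X\subset E$ convex, and $D\subset X$ nonempty and compact. Let $G:X\to2^D$ be upper and lower semicontinuous with nonempty compact convex values. Given $\varphi_1,\dots,\varphi_\nu\in E^*$, put $\varphi_v=\sum_j v_j\varphi_j$ for $v\in\mathbb R^\nu$. For a closed ball $B\subset\mathbb R^\nu$, let*
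$$\Sigma=\{(x,v)\in D\times B:\ x\in G(x),\ \varphi_v(y)\ge\varphi_v(x)\text{ for all }y\in G(x)\},$$
*and let $\Sigma_0=\Sigma\cap(D\times\partial B)$. Then $H^\nu(B,\partial B)\to H^\nu(\Sigma,\Sigma_0)$ is injective.*

**PROOF.** Fix a generator $u$ of $H^\nu(B,\partial B)$. We say that $u$ vanishes on a compact space over $B$ if its pullback, relative to the part over $\partial B$, is zero. Suppose that $u$ vanishes on $\Sigma$. The closure $\hat X$ of $\operatorname{co}D$ in the completion of $E$ is compact. By continuity of cohomology, $u$ vanishes on a compact neighbourhood $O$ of $\Sigma$ in $\hat X\times B$.

Let $R(x,v)$ be the set of minimizers of $\varphi_v$ on $G(x)$. The multifunction $R$ has closed graph and nonempty convex values in $D$. For each closed convex symmetric neighbourhood $U$ of $0$ in $E$, choose a finite subset of $D$ whose $U$-translates cover $D$, and let $P_U$ be its convex hull. Then
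$$R_U(x,v)=(R(x,v)+U)\cap P_U$$
has closed graph and nonempty convex values on $P_U\times B$.

For some $U$, all pairs $(x,v)$ with $x\in R_U(x,v)$ lie in $\operatorname{int}O$. Otherwise there are $(x_U,v_U)\notin\operatorname{int}O$ and $y_U\in R(x_U,v_U)$ with $x_U-y_U\in U$. A cluster point of $(y_U,v_U)$ in $D\times B$ would then belong to $\Sigma\setminus\operatorname{int}O$, which is impossible.

Fix such a $U$ and write $P=P_U$. By Cellina's theorem [8], there are continuous maps $h:P\times B\to P$ whose graphs lie in arbitrarily small neighbourhoods of the graph of $R_U$. By compactness we can choose $h$ so that
$$\Phi:=\{(x,v):h(x,v)=x\}\subset O.$$
Then $u$ vanishes on $\Phi$.

Regard $P$ as a subset of the interior of a closed ball $B'\subset\mathbb R^l$, and extend $h$ to $B'\times B$ by a retraction onto $P$. The set $\Phi$ does not change. By continuity, $u$ vanishes on a compact neighbourhood $O_1$ of $\Phi$ in $B'\times B$. Hence $1\times u$ lifts to $H^\nu(B'\times B,\ O_1\cup(B'\times\partial B))$.

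Let $O_2$ be the union of $\partial B'\times B$ and the closure of the complement of $O_1$. The map $(x,v)\mapsto x-h(x,v)$ has no zero on $O_2$. For $x_0\in P$, it is linearly homotopic to $x-x_0$ without zeros on $\partial B'\times B$. So for a generator $u'$ of $H^l(B',\partial B')$, the class $u'\times1$ lifts to $H^l(B'\times B,O_2)$.

Since $O_1\cup O_2=B'\times B$, the cup product of the two lifts is zero. Thus $u'\times u=0$, contrary to the Künneth formula. $\square$

Under (A), let $\mathcal E$ be the closure of $\{\varphi|_D:\varphi\in E^*\}$ in the Banach space of continuous real functions on $D$. We call $\psi\in\mathcal E$ *minimal at* $x\in S$ if $\psi(y)\ge\psi(x)$ for all $y\in\operatorname{cl}A(x)$.

**LEMMA 4.** *Assume (A). Let $q:K\to S$ be faithful, and let $k\mapsto\psi_k$ be a continuous map from $K$ to $\mathcal E$. Then $\psi_k$ is minimal at $q(k)$ for some $k$.*

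**PROOF.** Suppose not. We first construct a continuous multifunction $G$ on $\operatorname{co}D$, with nonempty compact convex values $G(x)\subset\operatorname{cl}A(x)$, such that
$$\delta(k):=\max_{y\in G(q(k))}\big(\psi_k(q(k))-\psi_k(y)\big)>0\qquad(k\in K).\tag{1.2}$$
Under (A2), take $G=\operatorname{cl}A$.

In the other two cases, given $x_0\in S$ and $y_0\in A(x_0)$, there is a continuous selection $f$ of $\operatorname{cl}A$ on $\operatorname{co}D$ with $f(x_0)=y_0$.

- Under (A1), a finite partition of unity subordinate to the sets $A^{-1}(y)$ gives a selection $f_0$ with range in a polytope. Take $f=\alpha y_0+(1-\alpha)f_0$, where $\alpha:X\to[0,1]$ is continuous, is supported in $A^{-1}(y_0)$, and equals $1$ at $x_0$.
- Under (A3), use Michael's theorem [21]. It provides a continuous selection for a lower semicontinuous multifunction on a paracompact space whose values are nonempty compact convex subsets of a fixed metrizable subset of a locally convex space. Apply it to $\operatorname{cl}A$ with the value at $x_0$ replaced by $\{y_0\}$. The domain $\operatorname{co}D$ is $\sigma$-compact and regular, hence paracompact.

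The open sets $\{k:\psi_k(q(k))>\psi_k(f(q(k)))\}$, for these selections $f$, cover $K$. Choose $f_1,\dots,f_l$ giving a finite subcover, and put $G(x)=\operatorname{co}\{f_1(x),\dots,f_l(x)\}$. Then (1.2) holds. Under (A1), all values of $G$ lie in one polytope $P\subset X$.

The function $\delta$ is lower semicontinuous, so $\delta>2\varepsilon$ on $K$ for some $\varepsilon>0$. A partition of unity gives $\varphi_1,\dots,\varphi_\nu\in E^*$ and a continuous map $c:K\to\mathbb R^\nu$ such that
$$\sup_D|\psi_k-\varphi_{c(k)}|<\varepsilon\qquad(k\in K).$$
Choose a ball $B$ containing $c(K)$ in its interior, and form the set $\Sigma\subset S\times B$ of Lemma 3. Under (A1), that lemma is applied to $G|_P$ in the finite-dimensional span of $P$.

Since $q$ is faithful, the generator of $H^\nu(B,\partial B)$ does not vanish on
$$\Sigma\times_SK=\{(x,v,k):(x,v)\in\Sigma,\ q(k)=x\}.$$
Suppose that $v\ne c(k)$ throughout this space. Moving $v$ along the ray from $c(k)$ then deforms the projection to $B$ into $\partial B$, and it fixes the part over $\partial B$. The generator would therefore vanish. Hence $(q(k),c(k))\in\Sigma$ for some $k$. This gives $\delta(k)\le2\varepsilon$, a contradiction. $\square$

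The last lemma is the scalar form of our results.

**LEMMA 5.** *Assume (A). Let $\pi:S'\to S$ be faithful, $N$ compact, $M\subset S'\times N$ closed, and $\kappa:M\to\mathcal E$ continuous. Suppose that each $M_z$ is acyclic below $n(z)$, where $n:S'\to\overline{\mathbb N}$ is lower semicontinuous. Let $\rho(z)$ be the affine dimension of the set of functions*
$$\big(\psi-\psi(\pi z)\big)\big|_{\operatorname{cl}A(\pi z)},\qquad\psi\in\kappa(M_z).$$
*Then the following hold.*

(0) *For some $z$, an element of $\overline{\operatorname{co}}\,\kappa(M_z)$ is minimal at $\pi z$.*

(a) *If $\rho\le r(n+1)-1$ on $S'$, then for some $z$ a convex combination of $r$ points of $\kappa(M_z)$ is minimal at $\pi z$.*

(b) *If $\Bbbk=\mathbb F_p$, $r$ is a power of $p$, and $\rho\le rn$ on $S'$, then for some $z$ an arithmetic mean of $r$ points of $\kappa(M_z)$ is minimal at $\pi z$.*

**PROOF.** The set $Q=\overline{\operatorname{co}}(\kappa(M)\cup\{0\})$ is compact.

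For (0), let $K_z=\overline{\operatorname{co}}\,\kappa(M_z)$. The multifunction $z\mapsto\kappa(M_z)$ is upper semicontinuous, so $K$ is closed in $S'\times Q$. Its fibres are nonempty and convex. Hence $K\to S'\to S$ is faithful, and Lemma 4 applies.

For (a) and (b), let $K^0_z$ be the set of convex combinations, respectively arithmetic means, of $r$ points of $\kappa(M_z)$. Then $K^0\subset S'\times Q$ is compact. Put
$$\mathcal N_z=\{\psi\in\mathcal E:\psi(y)=\psi(\pi z)\text{ for all }y\in\operatorname{cl}A(\pi z)\},\qquad K_z=(K_z^0+\mathcal N_z)\cap Q.$$
Because $A$ is lower semicontinuous, $z\mapsto\mathcal N_z$ has closed graph. Therefore $K$ is compact.

The quotient map $\mathcal E\to\mathcal E/\mathcal N_z$ sends $K_z$ onto the image of $K^0_z$, with compact convex fibres. That image lies in an affine space of dimension $\rho(z)$. For finite $\rho$, a nonempty compact subset of $\mathbb R^\rho$ has no reduced cohomology in degrees $\ge\rho$. By the Vietoris–Begle theorem, $\tilde H^j(K_z)=0$ for $j\ge\rho(z)$.

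Lemma 2 now shows that $K\to S'$ is faithful. By Lemma 4, an element of some $K_z$ is minimal at $\pi z$. Adding an element of $\mathcal N_z$ does not affect minimality, so an element of $K^0_z$ is minimal as well. $\square$

## 2. Main results

For $x\in S$, put
$$d(x):=\min\{\dim A(x),\ (\dim T(x)+1)\dim F-1\}.$$
When $F=\mathbb R$, this is $\min\{\dim A(x),\dim T(x)\}$. We use the convention $\infty\le\infty$.

**THEOREM 1.** *Assume (A) and (B).*

(i) *There is $\hat x\in S$ such that for each $y\in\operatorname{cl}A(\hat x)$ some $t\in Z(\hat x)$ satisfies*
$$\langle t,y-z\rangle\notin-\operatorname{int}C(\hat x)\quad\text{for all $z$ in the segment }[\hat x,g(\hat x)].\tag{2.1}$$

(ii) *Let $r\ge1$ be an integer, and let $n:S\to\overline{\mathbb N}$ be lower semicontinuous, for example constant. Suppose that for every $x\in S$ the set $Z(x)$ is acyclic below $n(x)$ and*
$$d(x)\le r(n(x)+1)-1.$$
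*Then there are $\hat x\in S$ and $t_1,\dots,t_r\in Z(\hat x)$ such that for each $y\in\operatorname{cl}A(\hat x)$ one of the $t_i$ satisfies (2.1). In particular, (GVQVI) has a solution of order $r$.*

**PROOF.** We begin by scalarizing the cones. Since $W$ has closed graph, the set $\{(x,w):w\in\operatorname{int}C(x)\}$ is open in $S\times F$. A partition of unity gives a continuous map $e:S\to F$ with $e(x)\in\operatorname{int}C(x)$. By compactness of $S$, there is a balanced neighbourhood $U$ of $0$ in $F$ such that $e(x)+U\subset\operatorname{int}C(x)$ for all $x\in S$. Define
$$\Lambda(x)=\{\lambda\in F^*:\lambda\ge0\text{ on }\operatorname{int}C(x),\ \lambda(e(x))=1\}.$$

Each $\Lambda(x)$ is a convex subset of the weak\* compact set $U^\circ=\{\lambda:|\lambda|\le1\text{ on }U\}$. Evaluation is jointly continuous on $U^\circ\times F$. Together with the openness just noted, this shows that $\Lambda$ has compact graph.

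Every $\lambda\in\Lambda(x)$ is strictly positive on $\operatorname{int}C(x)$. Separating a point from the open convex cone $-\operatorname{int}C(x)$, which needs no local convexity, we obtain
$$w\in W(x)\iff\lambda(w)\ge0\text{ for some }\lambda\in\Lambda(x).\tag{2.2}$$
As $0\in W(x)$, the set $\Lambda(x)$ is nonempty.

The graph of $T$ is compact. Evaluation is jointly continuous on $L(E,F)\times H$ for each compact $H\subset E$. Hence
$$M=\{(x,t,\lambda):x\in S,\ t\in T(x),\ \lambda\in\Lambda(x),\ \lambda\langle t,x-g(x)\rangle\ge0\}$$
is a closed subset of $S\times T(S)\times U^\circ$, and $\kappa(x,t,\lambda)=(\lambda\circ t)|_D$ is continuous into $\mathcal E$. By (2.2), the projection $M_x\to Z(x)$ is onto, with compact convex fibres. So $M_x$ and $Z(x)$ have the same cohomology. We apply Lemma 5 with $S'=S$.

(i) Lemma 5(0), with $n=0$, gives $\hat x$ and an element of $\overline{\operatorname{co}}\,\kappa(M_{\hat x})$ that is minimal at $\hat x$. Since $M_{\hat x}$ is compact, for each $y\in\operatorname{cl}A(\hat x)$ there is $(t,\lambda)\in M_{\hat x}$ with $\lambda\langle t,y-\hat x\rangle\ge0$. By the definition of $M$, we also have $\lambda\langle t,\hat x-z\rangle\ge0$ for $z\in[\hat x,g(\hat x)]$. Adding these inequalities and using (2.2) gives (2.1).

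(ii) We check that $\rho(x)\le d(x)$. The functions defining $\rho(x)$ come from linear forms on the span of $\operatorname{cl}A(x)-x$. As $x\in\operatorname{cl}A(x)$, this gives $\rho(x)\le\dim A(x)$.

Next suppose that $\dim F$ and $\tau=\dim T(x)$ are finite. Let $a_0,\dots,a_\tau$ be an affine basis of the affine hull of $T(x)$. For $t=\sum_ju_ja_j$ with $\sum_ju_j=1$, we have
$$\lambda\circ t=\sum_j\mu_j\circ a_j,\qquad\mu_j=u_j\lambda,\qquad\sum_j\mu_j(e(x))=1.$$
Thus $(\mu_j)_j$ lies in an affine hyperplane of $(F^*)^{\tau+1}$, and $\rho(x)\le(\tau+1)\dim F-1$.

Lemma 5(a) now gives $\hat x$, pairs $(t_i,\lambda_i)\in M_{\hat x}$, and weights $s_i\ge0$ with sum one, such that
$$\sum_{i=1}^rs_i\lambda_i\langle t_i,y-\hat x\rangle\ge0\qquad(y\in\operatorname{cl}A(\hat x)).$$
For each $y$, at least one of the numbers $\lambda_i\langle t_i,y-\hat x\rangle$ is nonnegative. We conclude as in (i). $\square$

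**REMARK 1.** Part (i) under (A1) contains [20, Theorem 1]. Under (A2) it contains [20, Theorem 2], with lower semicontinuity in place of open lower sections and without relative compactness of $T(X)$. The essential addition is part (ii). Its hypothesis on $Z(x)$ is automatic for $n=0$, where it gives the Carathéodory bound $d+1$ if $d(x)\le d$. Connectedness of the sets $Z(x)$ already lowers this to $\lfloor d/2\rfloor+1$.

Taking $n$ constant, finite or infinite, gives the following.

**COROLLARY 1.** *Assume (A) and (B).*

(1) *If $d$ and $n$ are nonnegative integers, $d(x)\le d$, and $Z(x)$ is acyclic below $n$ for all $x\in S$, then (GVQVI) has a solution of order $\lfloor d/(n+1)\rfloor+1$.*

(2) *If every $Z(x)$ is acyclic, then (GVQVI) has a strong solution, whatever the dimensions.*

**REMARK 2.** Suppose that $T$ has convex values. Then $Z(x)$ is convex if $F=\mathbb R$, so part (2) contains [20, Theorem 4]. For arbitrary $F$, the set $Z(x)$ is convex if $\langle T(x),x-g(x)\rangle\subset W(x)$, which is condition (2.4) of [20]. In that case we obtain strong solutions with no condition of monotone type. This complements [20, Theorem 3] but does not contain it: there $T$ is lower semicontinuous, and the conclusion holds for every $t\in T(\hat x)$.

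When $g$ is the identity, we have $Z(x)=T(x)$ and a single multiplier $\lambda$ can be used for all the operators. The dimension of $F$ then drops out.

**THEOREM 2.** *Assume (A) and (B) with $g(x)=x$, and put $d_0(x)=\min\{\dim A(x),\dim T(x)\}$. Let each $T(x)$ be acyclic below $n(x)$, where $n:S\to\overline{\mathbb N}$ is lower semicontinuous, and let $r\ge1$ be an integer.*

(i) *If $d_0\le r(n+1)-1$ on $S$, then there are $\hat x\in S$ and a convex combination $\hat t$ of $r$ elements of $T(\hat x)$ such that*
$$\langle\hat t,y-\hat x\rangle\notin-\operatorname{int}C(\hat x)\qquad\text{for all }y\in\operatorname{cl}A(\hat x).\tag{2.3}$$

(ii) *If $\Bbbk=\mathbb F_p$, $r$ is a power of $p$, and $d_0\le rn$ on $S$, then there are $\hat x\in S$ and $t_1,\dots,t_r\in T(\hat x)$ such that (2.3) holds for $\hat t=(t_1+\dots+t_r)/r$.*

**PROOF.** Let $S'$ be the graph of the multifunction $\Lambda$ constructed in the proof of Theorem 1. The projection $S'\to S$ has nonempty convex fibres, so it is faithful. For $z=(x,\lambda)\in S'$, put $M_z=T(x)$ and $\kappa(z,t)=(\lambda\circ t)|_D$. Since $\kappa(z,\cdot)$ is affine, $\rho(z)\le d_0(x)$.

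Lemma 5(a), respectively 5(b), gives $(\hat x,\lambda)\in S'$ and an operator $\hat t$ of the required form with $\lambda\langle\hat t,y-\hat x\rangle\ge0$ for all $y\in\operatorname{cl}A(\hat x)$. Now (2.3) follows from (2.2). $\square$

The first example shows that the numerical bounds cannot be improved.

**EXAMPLE 1.** Fix integers $d\ge1$ and $n\ge0$. Let $E=\mathbb R^d$, $F=\mathbb R$, $C(x)=[0,\infty)$ and $g(x)=x$. Let $X=D=A(x)$ be the closed unit ball, and identify $L(E,F)$ with $\mathbb R^d$.

Take a $d$-simplex $\Delta$ with $0$ in its interior. Let $\Delta(x)$ be the face on which $\langle\cdot,x\rangle$ is maximal, so that $\Delta(0)=\Delta$. Let $T(x)$ be the $n$-skeleton of $\Delta(x)$. Since $\Delta(x')\subset\Delta(x)$ for $x'$ near $x$, the multifunction $T$ is upper semicontinuous. Its values are acyclic below $n$ over every field.

If $x\ne0$, then $\langle t,0-x\rangle<0$ for all $t\in\operatorname{co}T(x)$, so only $\hat x=0$ can be a solution. There, $t_1,\dots,t_r$ serve for all $y$ exactly when $0\in\operatorname{co}\{t_1,\dots,t_r\}$. Faces of dimension at most $n$ containing the $t_i$ must then contain all $d+1$ vertices between them. Hence $r(n+1)\ge d+1$. The bounds in Corollary 1(1) and Theorem 2(i) are therefore optimal for all $d$ and $n$.

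If $rn<d$, the means of $r$ points of the $n$-skeleton form a finite union of polytopes of dimension less than $d$. A small translation of $\Delta$ moves this union off the origin. So the inequality in Theorem 2(ii) is also optimal.

**REMARK 3.** Replace $\Delta$ by any $d$-polytope with $0$ in its interior. Theorem 2(ii) then says that $0$ is the barycenter of $r$ points of the $n$-skeleton if $rn\ge d$ and $r$ is a prime power. This is the prime power case of Dobbins' theorem [12], from which he obtains all $r$ by iteration.

The second example shows that in Corollary 1(2) the hypothesis must be placed on $Z(x)$ rather than on $T(x)$.

**EXAMPLE 2.** Let $E=F=\mathbb R^2$, $C(x)=\mathbb R^2_+$ and $g(x)=0$, and let $X=D=A(x)$ be the closed unit disc. Let $T(x)$ be the fixed segment $\{t_s:0\le s\le1\}$, where
$$t_s(x_1,x_2)=\big(sx_1+(1-s)x_2,\ -(1-s)x_1+sx_2\big).$$
We have $t_1\in Z(x)$ if $x_1\ge0$, and $t_0\in Z(x)$ if $x_1\le0$. So all hypotheses of [20, Theorem 1] hold, and $T$ is constant and convex-valued. Each $t_s$ is invertible, so it maps some point of $X$ into $-\operatorname{int}\mathbb R_+^2$. Hence there is no strong solution. Here $Z((0,-1))=\{t_0,t_1\}$ is disconnected.

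Finally, although Dobbins' theorem holds for every $r$, Theorem 2(ii) does not.

**EXAMPLE 3.** Let $r\ge6$ be an integer that is not a prime power, let $n\ge2r-1$, and put $d=rn$. We keep the data of Example 1 except for $T$. Let $Y$ be the $n$-skeleton of $\Delta$.

Consider polynomial maps $f:\mathbb R^d\to\mathbb R^d$ of degree at most $2r$. Their values at any $2r$ distinct points can be prescribed independently. Call a nonzero, finitely supported function $a:Y\to\mathbb R$ a *relation* if $\sum_ya(y)f(y)=0$.

Up to a scalar factor, the functions with $j$-point support form a semialgebraic family of dimension $j(n+1)-1$. For $j\le r$, each such function imposes $d$ independent linear conditions on $f$, and two nonproportional ones impose $2d$. By the semialgebraic fibre dimension theorem [3], a dense set of maps $f$ has the following properties.

1. No relation is supported on fewer than $r$ points, because $(r-1)(n+1)-1<d$.
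2. Up to a factor, the relations with $r$-point support form a set of dimension at most $r(n+1)-1-d=r-1$.
3. Nonproportional relations with $r$-point supports have disjoint supports. Indeed, pairs whose supports meet depend on at most $(2r-1)n+2(r-1)<2d$ parameters.

Choose such an $f$ so close to the identity on $\Delta$ that $\langle f(y),x\rangle>0$ whenever $x\ne0$ and $y\in\Delta(x)$. Put
$$J=\Big\{(y,s)\in Y^r\times[0,1]^r:\ \sum_is_i=1,\ \sum_is_if(y_i)=0\Big\}.$$
By property 1, at each point of $J$ the $y_i$ are distinct and the $s_i$ are positive. So the symmetric group $\mathfrak S_r$ acts freely on the compact semialgebraic set $J$. By property 2, $J$ has dimension at most $r-1$. Triangulating the quotient makes $J$ a free $\mathfrak S_r$-complex.

By Özaydin's theorem [22], there is an equivariant continuous map $w:J\to V\setminus\{0\}$, where $V=\{v\in\mathbb R^r:\sum_iv_i=0\}$. We recall his argument. Since $V\setminus\{0\}\simeq S^{r-2}$, the only obstruction lies in degree $r-1$. No Sylow subgroup of $\mathfrak S_r$ is transitive, so each fixes a nonzero vector of $V$, and the obstruction vanishes on restriction to it. By transfer, the obstruction is annihilated by the indices of these subgroups, whose greatest common divisor is one.

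By property 3, the point $y_i$ determines $((y,s),i)$ up to the action of $\mathfrak S_r$. Hence
$$h(y_i)=\log s_i+w_i(y,s),\qquad(y,s)\in J,$$
defines a continuous function on a closed subset of $Y$. Extend it to $Y$ by Tietze's theorem. The map $\tilde f=e^hf$ is injective on $Y$ by property 1. Put
$$T(x)=\tilde f(Y\cap\Delta(x)).$$
This multifunction is upper semicontinuous, its values are acyclic below $n$ over every field, and $d_0\le rn$.

Suppose that (2.3) holds for a mean of $r$ operators. As in Example 1, this forces $\hat x=0$ and $\sum_i\tilde f(y_i)=0$ for some $y\in Y^r$. Set $s_i=e^{h(y_i)}/\sum_je^{h(y_j)}$. Then $(y,s)\in J$, and the definition of $h$ gives
$$e^{w_i(y,s)}=\sum_je^{h(y_j)}\qquad\text{for every }i.$$
All coordinates of $w(y,s)\in V$ are therefore equal, so $w(y,s)=0$. This is a contradiction.
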